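\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{\LARGE \bf Robust Regression with Designed Measurements:\\ The Optimal Breakdown Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the largest fraction of adversarial responses that a regression M-estimator can withstand when the learner chooses both the measurements and the losses. Gaussian measurements with the $\ell_1$ loss withstand any fraction below $\beta_1\approx0.239$. To our knowledge, the best upper bound valid for all designs has been $1/3$ since 1968. We show that the optimum in dimension $d$ is $\beta_1+\Theta(1/d)$. Beyond it, convex losses break down and redescending losses have arbitrarily distant stationary points. We also show that, in high dimensions, the best design needs $\Theta(d/\epsilon^2)$ measurements to reach $\beta_1-\epsilon$. Gaussian designs are therefore optimal in both respects. Finally, we find the exact limiting threshold when each response is an $r$-dimensional vector. All our bounds are unconditional.
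\end{abstract}

\section{Introduction}
Recovering a vector from linear measurements, some of which are reported by an adversary, is a basic task in robust regression \cite{KP}, error correction \cite{CRTV}, data privacy \cite{DMT}, and secure estimation \cite{FTD}. The usual approach is to minimize a sum of losses of the residuals, most often their absolute values. In many applications the learner chooses the measurements. Even when it cannot, it can reweight them, which may improve robustness considerably \cite{GSS,DPT}. This leads to a design problem that goes back at least to Ellis and Morgenthaler \cite{EM}: what fraction of adversarial responses can the best design withstand? We solve this problem in high dimensions.

Four lines of work bear on it. (i.) For a \emph{fixed design}, the breakdown point of $\ell_1$ regression and related M-estimators is characterized in \cite{HJKP,EM,MM}. (ii.) For \emph{Gaussian designs}, Dwork, McSherry, and Talwar \cite{DMT} showed that $\ell_1$ regression has a sharp threshold at $\beta_1\approx0.239$. In dimension $d$, it reaches $\beta_1-\epsilon$ with $O(d/\epsilon^2)$ measurements \cite{KP}. See \cite{DGKPX} for recent work on error rates with such designs. (iii.) For \emph{arbitrary designs}, exact $\ell_1$ recovery is equivalent to the neighborliness of a centrally symmetric polytope \cite{MS,Donoho}. In that language, McMullen and Shephard \cite{MS} proved the upper bound $1/3$ for $d\geq2$, and Schneider \cite{Schneider} had already obtained the lower bound $0.239$ in 1975. Linial and Novik \cite{LN} found the optimum up to constant factors for every number of measurements. We know of no work that narrows the gap between $0.239$ and $1/3$ in high dimensions. (iv.) \emph{Other losses} can approach $1/2$, either through global minimization of a non-convex objective \cite{WXT} or when errors occur in long blocks \cite{SPH}.

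Our starting point is the classical balance condition. With an $n\times d$ design $A$, $\ell_1$ regression corrects $m$ errors if and only if no $m$ coordinates of any $Ax$, $x\neq0$, carry half of its $\ell_1$ norm. If the coordinates have a Gaussian histogram, the largest $23.9\%$ of them carry half. To do better, a design must make \emph{every} $Ax$ flatter than a Gaussian sample. We show that this is impossible in high dimensions.

Our contributions are the following.
\begin{enumerate}
\item \textbf{Threshold}: No design withstands a fraction above $\beta_1+O(1/d)$, and the order $1/d$ is exact. The bound allows a different convex or redescending loss for each measurement. For $r$-dimensional responses, the same result holds with an explicit constant $\beta_r$.

\item \textbf{Sample complexity}: With $n$ scalar measurements, $d\leq n\leq d^{3/2}$, the optimal fraction is $\beta_1-\Theta(\sqrt{d/n})$. Thus no deterministic construction can remove the sampling loss of a random design.

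\item \textbf{Analysis}: The proof has two main parts.
\begin{enumerate}
\item \textit{A Gaussian direction}: After a change of basis in the style of Forster \cite{Forster}, a random $Ax$ behaves like a Gaussian sample of size $d$. Unequal row norms only help the adversary, so nearly optimal designs are rigid.
\item \textit{An adaptive direction}: We draw $x$ in two stages and let the covariance of the second depend on the first. Rigidity controls the error of this perturbation, and also forces its gain to be of order $\sqrt{d/n}$.
\end{enumerate}
\end{enumerate}

\section{Setup, Estimators, and Main Result}
This section defines the design problem and states its solution.

\textbf{Setup}: There are $n$ nodes and an unknown $\mu\in\bR^d$. Node $i$ is assigned a matrix $A_i\in\bR^{r\times d}$ and reports $y_i\in\bR^r$. An honest node reports $A_i\mu$. The adversary knows everything, selects at most $m$ nodes, and sets their reports arbitrarily. Ordinary regression is the case $r=1$.

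\textbf{Estimators}: A \emph{scheme} consists of the matrices $A_i$ and losses $\rho_i:\bR^r\to\bR$, all fixed before the reports arrive. Its objective is $\sum_i\rho_i(y_i-A_ix)$. A point $x$ is \emph{stationary} if
\[
0\in\sum_{i=1}^nA_i^T\partial\rho_i(y_i-A_ix),
\]
where $\partial$ is the Clarke subdifferential. Every local minimizer is stationary \cite{Clarke}. For convex losses, the stationary points are exactly the global minimizers.

\textbf{Assumptions}: The matrices are arbitrary. With $\|\cdot\|$ denoting the Euclidean norm, each loss is of one of two types.
\begin{enumerate}
\item \textbf{Convex}: $\rho_i$ is convex and $\rho_i(z)\to\infty$ as $\|z\|\to\infty$.
\item \textbf{Radial}: $\rho_i(z)=\psi_i(\|z\|)$, where $\psi_i$ is continuously differentiable on $[0,\infty)$, non-decreasing, and non-constant.
\end{enumerate}
These include all norms and the Huber, quantile, Cauchy, and Tukey losses, with arbitrary positive weights.

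\textbf{Goal}: A scheme \emph{tolerates} $m$ adversaries if there is an $R<\infty$ such that, for every $\mu$ and every attack, all stationary points are within distance $R$ of $\mu$. For convex losses, this is the usual notion of not breaking down. We want to find $b_r(n,d)$, the largest value of $m/n$ that some scheme tolerates. We set it to $0$ if no scheme tolerates one adversary.

Let $\chi_r$ denote the norm of a standard Gaussian vector in $\bR^r$, and define
\[
t=t_r:=\operatorname{median}(\chi_{r+1}),\qquad \beta_r:=\Pr(\chi_r>t_r).
\]
Then $t_1=\sqrt{2\ln2}$, $\beta_1\approx0.239$, $\beta_2\approx0.306$, and $\beta_3\approx0.340$.

\begin{theorem}\label{thm:main}
For each $r\geq1$, there are constants $c,C,d_0>0$, depending only on $r$, such that the following hold for all $d\geq d_0$ and $n\geq1$.
\begin{enumerate}
\item\label{st:upper} $b_r(n,d)\leq\beta_r+C/d$.
\item\label{st:rate} If $d\leq n\leq d^{3/2}$, then $b_1(n,d)\leq\beta_1-c\sqrt{d/n}$.
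\item\label{st:lower} $b_r(n,d)\geq\beta_r+c/d-C\sqrt{d/n}$. When this bound is positive, it is achieved with $\rho_i=\|\cdot\|$ and exact recovery, i.e., $R=0$.
\end{enumerate}
\end{theorem}

The first two statements are the new results. The third uses the random-design argument of \cite{Schneider,DMT}, and we include it to show that they are sharp. Statements~\ref{st:upper} and~\ref{st:lower} give
\[
\sup_n b_r(n,d)=\beta_r+\Theta(1/d).
\]
Statements~\ref{st:rate} and~\ref{st:lower} show that, for $0<\epsilon<1/5$ and $d\geq\max\{d_0,\epsilon^{-4}\}$, the least $n$ with $b_1(n,d)\geq\beta_1-\epsilon$ is $\Theta(d/\epsilon^2)$. The impossibility results hold even though honest reports are noiseless and only bounded error is demanded. In the language of \cite{MS,Schneider}, a centrally symmetric polytope of dimension $n-d$ with $2n$ vertices is at most $(\beta_1+C/d)n$-neighborly. Hence Schneider's constant is the best one that holds for all $d$.

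\subsection{Why Gaussian Marginals Are Not Enough}
Let $r=1$ and let $x$ be Gaussian. Every coordinate of $Ax$ is then Gaussian, which may seem to settle the matter. However, take $d=1$ and let $A$ be the all-ones column. Each realization of $Ax$ is perfectly flat, and the $\ell_1$ estimator is the median, which tolerates any fraction below $1/2$. What matters is the histogram of one realization, so we must control the dependence among the coordinates. We must do so even if the rows cluster near a subspace or have very different norms.

Statement~\ref{st:rate} poses a further difficulty. For well-spread rows of equal norm, a standard Gaussian $x$ produces the fraction $\beta_1+o(1)$, whatever the ratio $n/d$. The directions that produce a smaller fraction are atypical, and we have to construct them from the design.

\section{Proof of Theorem~\ref{thm:main}}
We outline the argument and then give the details. We write $\avg_i$ for the average over nodes. The constants $c,C>0$, and those hidden in $\lesssim$ and $\gtrsim$, depend only on $r$ and may change from line to line. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ are the operator, Frobenius, and nuclear norms, and $\langle Y,Y'\rangle=\tr(Y^TY')$. The variable $Z$ is standard normal with density $\varphi$.

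\subsection{Outline of the Analysis}
We measure how far $z\in\bR^n$ is from being flat by
\[
F(z):=\inf_{s\geq0}\avg_if(sz_i),\qquad\text{where } f(y):=\big|\,|y|/t-1\big|.
\]
The Gaussian benchmark is $\Phi(\sigma):=\bE f(\sigma\chi_r)$ for $\sigma\geq0$. Since $\chi_{r+1}$ is the size-biased version of $\chi_r$,
\[
\Phi'(\sigma)=t^{-1}\bE[\chi_r\sign(\sigma\chi_r-t)]=t^{-1}\bE[\chi_r]\,\big(2\Pr(\sigma\chi_{r+1}>t)-1\big).
\]
Thus $\Phi$ is convex, $\Phi'(1)=0$, and $\Phi''(1)>0$. Also, $\Phi(1)=\Phi'(1)-\bE\sign(\chi_r-t)$. Therefore
\begin{equation}\label{e:Phi}
\Phi(1)=1-2\beta_r,\qquad\Phi(\sigma)\geq\Phi(1)+c\min\{(\sigma-1)^2,1\}.
\end{equation}
The \emph{rank} of a seminorm is the codimension of its kernel. If $N$ has rank at most $r$ and $g$ is standard Gaussian, then $N(g)$ has the law of $\chi_r\Theta$ for an independent $\Theta\geq0$. Jensen's inequality gives
\begin{equation}\label{e:Jensen}
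\bE f(sN(g))\geq\Phi\big(s\,\bE N(g)/\bE\chi_r\big).
\end{equation}
Taking $N$ of rank one and minimizing over $s$ shows that $\Phi(1)\leq1-2\beta_1<0.53$.

Section~\ref{s:reduce} shows that a scheme tolerating $m$ adversaries yields seminorms $N=(N_1,\ldots,N_n)$ with $F(N(x))\leq1-2m/n$ for all $x\neq0$. Section~\ref{s:Gauss} finds an $x$ with $F(N(x))\geq\Phi(1)-C/d$. Section~\ref{s:adapt} improves the resulting bound on $m/n$ for $r=1$, and Section~\ref{s:rest} constructs a matching design.

\subsection{From Losses to Seminorms}\label{s:reduce}
The next lemma extends the necessity of the balance condition \cite{HJKP,EM,MM} to stationary points of all our schemes.

\begin{lemma}\label{lem:reduce}
If a scheme tolerates $m\geq1$ adversaries, then there are seminorms $N_i$ on $\bR^d$ of rank at most $r$ such that, for all $x\neq0$, we have $N(x)\neq0$ and
\[
\sum_{i\in K}N_i(x)\leq\sum_{i\notin K}N_i(x)\qquad\text{whenever }|K|\leq m.
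\]
\end{lemma}
\begin{proof}
For each $i$, there is an open convex set $G_i\ni0$ such that the range of $\partial\rho_i$ contains $G_i$ and lies in its closure. For a convex loss, take the interior of the domain of the conjugate function \cite[Theorems 23.4 and 23.5]{Rock}. For a radial loss, take the open ball of radius $\sup\psi_i'\in(0,\infty]$; here we use that $\psi_i'$ is continuous and that $\partial\rho_i(0)$ is the ball of radius $\psi_i'(0)$. Put $h_i(x)=\sup_{\gamma\in G_i}\gamma^TA_ix$, so that $\rho_i(A_ix)\leq\rho_i(0)+h_i(x)$.

Take $\mu=0$, and fix $x$, $\tau>1$, and $K$ with $|K|\leq m$. For $i\in K$, let $p_i$ be the support function of a compact convex set $G_i'\subset G_i$ that has $0$ in its interior. Consider
\[
J(v)=\sum_{i\notin K}\rho_i(-A_iv)+\sum_{i\in K}p_i(A_i(\tau x-v)).
\]
This function attains its minimum. To see this, take a minimizing sequence $(v_l)$ along which each $A_iv_l$ either converges or diverges in norm. Linear images are closed, so some $v$ satisfies $A_iv=\lim_lA_iv_l$ for all indices of the first kind. The terms of the second kind tend to their suprema. Hence $v$ is a minimizer.

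At $v$, we have $0\in\sum_{i\notin K}A_i^T\partial\rho_i(-A_iv)+\sum_{i\in K}A_i^T\gamma_i$ for some $\gamma_i\in G_i'$. The adversary can choose $y_i$, $i\in K$, so that $\gamma_i\in\partial\rho_i(y_i-A_iv)$. This makes $v$ stationary for the scheme, and so $\|v\|\leq R$.

We first deduce that $h_i$ is finite. Take $K=\{i\}$ and move from $v$ to $v+x$. The first sum in $J$ changes by at most some $C_x$ that is independent of $\tau$ and $G_i'$. By convexity, the remaining term decreases by at least
\[
\tau^{-1}\big[p_i(A_i(\tau x-v))-p_i(-A_iv)\big]=p_i(A_ix)+O(1/\tau).
\]
As $v$ is a minimizer, letting $\tau\to\infty$ gives $p_i(A_ix)\leq C_x$. Taking the supremum over $G_i'$ gives $h_i(x)\leq C_x$.

For general $K$, the bound $\|v\|\leq R$ shows that, as $\tau\to\infty$,
\[
\tau\sum_{i\in K}p_i(A_ix)-O(1)\leq J(v)\leq J(\tau x)\leq\tau\sum_{i\notin K}h_i(-x)+O(1).
\]
Thus $\sum_{i\in K}h_i(x)\leq\sum_{i\notin K}h_i(-x)$. Adding the same inequality for $-x$ proves the claimed one for $N_i(x):=h_i(x)+h_i(-x)$, which is a seminorm with kernel $\ker A_i$. Finally, the case $K=\emptyset$ shows that a stationary point exists. If $N(x)=0$ for some $x\neq0$, all its translates along $x$ would be stationary too, contradicting tolerance.
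\end{proof}

\begin{lemma}\label{lem:flat}
Let $z\in[0,\infty)^n$ be non-zero and $1\leq m\leq n$. If $\sum_{i\in K}z_i\leq\sum_{i\notin K}z_i$ whenever $|K|\leq m$, then $F(z)\leq1-2m/n$. Conversely, if $F(z)<1-2m/n$, then all these inequalities hold strictly.
\end{lemma}
\begin{proof}
For any $K$ and $s\geq0$,
\[
\sum_if(sz_i)\geq\frac st\Big(\sum_{i\in K}z_i-\sum_{i\notin K}z_i\Big)+n-2|K|.
\]
This gives the converse. Under the first hypothesis, the $m$-th largest entry of $z$ is positive. Equality holds above when $t/s$ is that entry and $K$ indexes the $m$ largest entries, which gives the first claim.
\end{proof}

\subsection{Analysis of a Gaussian Direction}\label{s:Gauss}
We begin with a change of basis. It is a version for subspaces of the transform of Barthe and Forster \cite{Barthe,Forster}; see also \cite{DKT} for the treatment of overloaded subspaces.

\begin{lemma}\label{lem:position}
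Let $N_1,\ldots,N_n$ be seminorms on $\bR^d$ of rank at most $r$. There are $k\geq1$ and an injective linear map $B:\bR^k\to\bR^d$ such that the orthogonal projections $P_i$ onto $(\ker(N_i\circ B))^\perp$ satisfy $\avg_iP_i\preceq(2r/d)I$.
\end{lemma}
\begin{proof}
Let $\kappa=2r/d$ and $R_i=(\ker N_i)^\perp$. Choose a subspace $V$ of maximal dimension subject to $\avg_i\dim(R_i\cap V)\geq\kappa\dim V$. Then $\dim V\leq d/2$. Identify $V^\perp$ with $\bR^k$ and let $R_i'$ be the projection of $R_i$ onto it. For a non-zero subspace $U\subseteq V^\perp$, we have $\dim(R_i\cap(V\oplus U))=\dim(R_i\cap V)+\dim(R_i'\cap U)$. Maximality therefore gives
\begin{equation}\label{e:strict}
\avg_i\dim(R_i'\cap U)<\kappa\dim U.
\end{equation}
Let the rows of $E_i$ be an orthonormal basis of $R_i'$. With empty determinants equal to $1$, we minimize
\[
L(Q)=\avg_i\ln\det(E_iQE_i^T)-\kappa\ln\det Q+\tr Q\qquad\text{over }Q\succ0.
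\]
Take a minimizing sequence, with eigenvalues $\lambda_1\leq\cdots\leq\lambda_k$, whose eigenbases converge to $e_1,\ldots,e_k$. Let $U_j=\operatorname{span}(e_1,\ldots,e_j)$, and let $J_i$ be the set of indices $j$ at which $\dim(R_i'\cap U_j)$ increases. An echelon basis of $R_i'$ shows that the square matrix $(E_ie_j)_{j\in J_i}$ is invertible. By the Cauchy--Binet formula, $\ln\det(E_iQE_i^T)\geq\sum_{j\in J_i}\ln\lambda_j-O(1)$ along the sequence. Summation by parts now yields
\[
L(Q)\geq\sum_{j<k}a_j\ln\frac{\lambda_{j+1}}{\lambda_j}+\lambda_k-a_k\ln\lambda_k-O(1),
\]
where $a_j=\kappa j-\avg_i\dim(R_i'\cap U_j)$ is positive by \eqref{e:strict}. So the eigenvalues stay in a compact subset of $(0,\infty)$, and a minimizer $Q$ exists. Its first-order condition is
\[
\avg_iQ^{1/2}E_i^T(E_iQE_i^T)^{-1}E_iQ^{1/2}=\kappa I-Q.
\]
For $B=Q^{1/2}$, the $i$-th matrix in this average is $P_i$.
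\end{proof}

In such a basis, averages over nodes concentrate. The following standard estimate is a linearized Brascamp--Lieb inequality.

\begin{lemma}\label{lem:var}
Let $g$ be standard Gaussian and let $P_i$ be orthogonal projections with $\avg_iP_i\preceq\kappa I$. If each $\phi_i$ is a square-integrable function of $P_ig$, then $\Var(\avg_i\phi_i)\leq\kappa\avg_i\Var(\phi_i)$.
\end{lemma}
\begin{proof}
Center the $\phi_i$ and put $\phi=\avg_i\phi_i$. Identify the Hermite component of degree $j\geq1$ with a symmetric $j$-tensor. Conditioning on $P_ig$ acts on it as the projection $P_i^{\otimes j}\preceq P_i\otimes I^{\otimes(j-1)}$. Hence $\avg_i\bE(\bE[\phi\mid P_ig])^2\leq\kappa\bE\phi^2$. Now apply the Cauchy--Schwarz inequality to $\bE\phi^2=\avg_i\bE\big[\phi_i\,\bE[\phi\mid P_ig]\big]$.
\end{proof}

\begin{proposition}\label{prop:Gauss}
Let $g$, $P_i$, and $\kappa$ be as in Lemma~\ref{lem:var}, with each $P_i$ of rank at most $r$. Let $N_i$ be seminorms with $N_i=N_i\circ P_i$. Put $w_i=\bE N_i(g)/\bE\chi_r$ and $V(s)=\avg_i\min\{(sw_i-1)^2,1\}$. Then
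\[
\bE F(N(g))\geq\Phi(1)+c\inf_{s\geq0}V(s)-C\kappa.
\]
\end{proposition}
\begin{proof}
If the $\lceil3n/4\rceil$-th smallest weight is $0$, then $F(N(g))\geq3/4$ and we are done. Otherwise, rescale all the $N_i$ by a common factor to make this weight $1$. At least $3n/4$ weights are then at most $1$, and at least $n/4$ are at least $1$.

We first truncate large weights. Let $a=\bE\chi_r/t$, $s_0=1/(9a)$, and $s_1=8/a$. Define
\[
\begin{array}{lll}
Y_i=N_i(g)/t, & f_i(s)=|sY_i-1|, & \text{if }w_i\leq27,\\[2pt]
Y_i=27N_i(g)/(tw_i), & f_i(s)=sY_i-1, & \text{if }w_i>27.
\end{array}
\]
Then $f(sN_i(g))\geq f_i(s)$ and $\bE Y_i=a\min\{w_i,27\}$. A seminorm dominates a linear form with the same Lipschitz constant. Hence $N_i(g)\leq\sqrt{\pi/2}\,\bE[N_i(g)]\,\|P_ig\|$, and $\bE Y_i^2\lesssim1$.

For $s\leq s_0$ and $s\geq s_1$, respectively, $\avg_if(sN_i(g))$ is at least
\[
U_0:=\frac1n\sum_{i:\,w_i\leq1}(1-s_0Y_i)\qquad\text{and}\qquad U_1:=s_1\avg_iY_i-1.
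\]
Both have mean at least $2/3$.

Now let $s\in[s_0,s_1]$. If $w_i>27$, then $\bE f_i(s)\geq2$. Together with \eqref{e:Phi} and \eqref{e:Jensen}, this gives $\bE\avg_if_i(s)\geq\Phi(1)+cV(s)$. Let $\hat s$ minimize $V$ on $[s_0,s_1]$. If $w_i\geq1$, one of $|sw_i-1|$ and $|\hat sw_i-1|$ is at least $|s-\hat s|/2$. So $2V(s)\geq V(s)+V(\hat s)\gtrsim(s-\hat s)^2$. Consequently, for some constant $c_1\in(0,1/20]$,
\[
\bE\avg_if_i(s)\geq\theta+c_1(s-\hat s)^2,\qquad\theta:=\Phi(1)+c_1V(\hat s)<0.58.
\]
Put $\zeta(s)=\avg_i(f_i(s)-\bE f_i(s))$ and
\[
\Xi=\sup_{s\in[s_0,s_1]}\big\{|\zeta(s)-\zeta(\hat s)|-c_1(s-\hat s)^2\big\}\geq0.
\]
Combining the three ranges of $s$, we get
\begin{equation}\label{e:three}
F(N(g))\geq\theta+\zeta(\hat s)-\Xi-\sum_{j=0}^1(\theta+\zeta(\hat s)-U_j)_+.
\end{equation}
Each $\theta+\zeta(\hat s)-U_j$ has mean below $-0.08$ and, by Lemma~\ref{lem:var}, variance $O(\kappa)$. Since $(y-b)_+\leq y^2/(4b)$ for $b>0$, its positive part has mean $O(\kappa)$.

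It remains to show that $\bE\Xi\lesssim\kappa$. The difference $f_i'(s)-f_i'(\hat s)$ vanishes unless $Y_i$ lies between $1/s$ and $1/\hat s$, and it is bounded in that case. This event has probability $O(|s-\hat s|)$, because $Y_i$ is $\|P_ig\|$ times an independent factor and $\ln\|P_ig\|$ has a bounded density when $P_i\neq0$. Lemma~\ref{lem:var} therefore gives
\[
\bE\zeta'(\hat s)^2\lesssim\kappa,\qquad\bE(\zeta'(s)-\zeta'(\hat s))^2\lesssim\kappa|s-\hat s|.
\]
On the other hand, splitting $\zeta'(s)$ into $\zeta'(\hat s)$ and its increment shows that
\[
\Xi\leq\int_{s_0}^{s_1}\big(|\zeta'(s)|-2c_1|s-\hat s|\big)_+ds
\leq\frac{\zeta'(\hat s)^2}{c_1}+\int_{s_0}^{s_1}\frac{(\zeta'(s)-\zeta'(\hat s))^2}{4c_1|s-\hat s|}\,ds.
\]
Thus $\bE\Xi\lesssim\kappa$, and taking expectations in \eqref{e:three} completes the proof.
\end{proof}

\begin{proof}[Proof of Statement~\ref{st:upper}, Theorem~\ref{thm:main}]
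Suppose a scheme tolerates $m\geq1$ adversaries. Take $N$ from Lemma~\ref{lem:reduce} and $B$ from Lemma~\ref{lem:position}. Lemma~\ref{lem:flat} gives $F(N(Bx))\leq1-2m/n$ for all $x\neq0$. Applying Proposition~\ref{prop:Gauss} to the seminorms $N_i\circ B$, we obtain
\begin{equation}\label{e:main}
1-2m/n\geq1-2\beta_r+c\inf_sV(s)-C/d.
\end{equation}
The statement follows because $V\geq0$.
\end{proof}

\subsection{Analysis of an Adaptive Direction}\label{s:adapt}
Throughout this subsection, $r=1$, $d\geq16$, and $d\leq n\leq d^{3/2}$. Fix a scheme that tolerates $m\geq1$ adversaries, and let
\[
\delta:=(\beta_1-m/n)_++d^{-1/2}.
\]
We will show that $\delta\gtrsim\sqrt{d/n}$. Since $n\geq d$, we may assume that $\delta$ is below a sufficiently small absolute constant. We write $\Var_i$ for the variance over a uniformly chosen node. The first step is the rigidity of nearly optimal designs.

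\begin{lemma}\label{lem:rigid}
After discarding at most half of the nodes, we can assign unit vectors $u_i\in\bR^k$ and weights $w_i\in[1/2,3/2]$ to the others so that the following hold.
\begin{enumerate}
\item $\avg_iu_iu_i^T\preceq(4/d)I$.
\item Let $F_s(x):=\avg_if(sw_iu_i^Tx)$. For every $x\neq0$, there is an $s\geq0$ with $F_s(x)\leq\Phi(1)+C\delta$.
\item $\Var_i(u_i^TYu_i)\lesssim\delta\|Y\|^2$ for every symmetric matrix $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write the seminorms in the preceding proof as $N_i(Bx)=w_i|u_i^Tx|$ with $\|u_i\|=1$. By \eqref{e:main}, a common rescaling makes $\avg_i\min\{(w_i-1)^2,1\}\lesssim\delta$. Discard the nodes with $|w_i-1|>1/2$. They form an $O(\delta)$ fraction, so averages of non-negative quantities grow by a factor of at most $1+O(\delta)\leq2$. This proves the first two claims, as well as $\avg_i(w_i-1)^2\lesssim\delta$.

For the third, assume by homogeneity that $\|Y\|=1/2$. Put $Q=I+Y$ and $q_i=u_i^TQu_i$. The seminorms $x\mapsto w_i|u_i^TQ^{1/2}x|$ have weights $w_i\sqrt{q_i}$, and their projections satisfy
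\begin{equation}\label{e:tilt}
\avg_iQ^{1/2}u_iu_i^TQ^{1/2}/q_i\preceq(12/d)I.
\end{equation}
Proposition~\ref{prop:Gauss} and the second claim give an $s$ with $\avg_i\min\{(sw_i\sqrt{q_i}-1)^2,1\}\lesssim\delta$. All $w_i$ and $q_i$ lie in $[1/2,3/2]$ and $\delta$ is small, so $s\in[c,C]$ and the truncation can be dropped. Using $\avg_i(w_i-1)^2\lesssim\delta$, we conclude that $\avg_i(q_i-s^{-2})^2\lesssim\delta$.
\end{proof}

From now on, $n$ counts only the remaining nodes, while $\delta$ keeps its value. We still have $n\leq d^{3/2}$, and it suffices to prove $\delta\gtrsim\sqrt{d/n}$ for this $n$.

We next compute how $f$ responds to a change in the variance of the second stage. Let
\[
\Psi(z,\sigma,e)=\bE f\big(\sigma(z+\sqrt{1+e}\,Z)/\sqrt2\big),\qquad\xi(z)=\partial_e\Psi(z,1,0).
\]
The distribution $f''$ has point masses $2/t$ at $\pm t$ and $-2/t$ at $0$. The heat equation thus gives
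\[
\partial_e\Psi(z,\sigma,e)=\frac{\sigma^2}{2t}\,[p(t)+p(-t)-p(0)],
\]
where $p$ is the normal density with mean $\sigma z/\sqrt2$ and variance $\sigma^2(1+e)/2$. For $|e|\leq1/2$ and $\sigma$ in a fixed compact subset of $(0,\infty)$, this expression and its derivatives are bounded uniformly in $z$. Hence
\begin{equation}\label{e:Taylor}
\Psi(z,\sigma,e)\geq\Psi(z,\sigma,0)+\xi(z)e-C|\sigma-1||e|-Ce^2.
\end{equation}
The function $\xi$ is smooth, bounded, and even. Since $\varphi(t)=\varphi(0)/2$,
\begin{equation}\label{e:xi}
\bE\xi(Z)=\frac{2\varphi(t)-\varphi(0)}{2t}=0,\qquad
\bE\xi''(Z)=\frac{2\varphi''(t)-\varphi''(0)}{4t}=\frac{t\varphi(0)}4>0.
\end{equation}
For a standard Gaussian $g\in\bR^k$, define
\[
H:=\avg_i\xi(u_i^Tg)\,u_iu_i^T.
\]
This is the Hessian of a smoothed flatness functional, up to a constant factor. Steering increments by a Hessian is an idea used by Subag \cite{Subag} for random polynomials. Here the design is arbitrary, and Lemma~\ref{lem:rigid} takes the place of randomness.

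\begin{lemma}\label{lem:Hupper}
$\bE\|H\|_*\lesssim\delta$.
\end{lemma}
\begin{proof}
Let $S$ be the matrix sign of $H$, and put $\bar S=\avg_iu_i^TSu_i$, $\Delta=(S-\bar SI)/4$, and $e_i=u_i^T\Delta u_i$. Then $\|\Delta\|\leq1/2$ and $\avg_ie_i=0$. Lemma~\ref{lem:rigid} gives $\avg_ie_i^2\lesssim\delta$ for every value of $g$. With an independent standard Gaussian $\tilde g$, set
\[
x=\big(g+(I+\Delta)^{1/2}\tilde g\big)/\sqrt2.
\]
By \eqref{e:tilt}, Lemma~\ref{lem:var} applies conditionally on $g$ with $\kappa=12/d$.

We first localize the scale. Let $M=\avg_iw_i|u_i^Tx|/t$. Then $c\leq\bE[M\mid g]\leq C(1+\avg_i|u_i^Tg|)$. By Lemma~\ref{lem:var} and Chebyshev's inequality, $M\in[c,C]$ outside an event $\mathcal E$ of probability $O(1/d)$. The scale $s$ supplied by Lemma~\ref{lem:rigid} satisfies $|sM-1|\leq F_s(x)\leq2/3$. Outside $\mathcal E$, it therefore lies in a fixed compact interval $\mathcal I\subset(0,\infty)$.

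Let $\bar F_s=\avg_i\Psi(u_i^Tg,sw_i,0)$, whose mean is $\avg_i\Phi(sw_i)$, and put
\[
\Xi=\sup_{s\in\mathcal I}\big|F_s(x)-\bE[F_s(x)\mid g]\big|+\sup_{s\in\mathcal I}|\bar F_s-\bE\bar F_s|.
\]
Bound each supremum by its value at an endpoint plus the integral of the absolute $s$-derivative. All summands and their derivatives have bounded second moments, so Lemma~\ref{lem:var} gives $\bE\Xi\lesssim d^{-1/2}$.

For $s\in\mathcal I$, \eqref{e:Phi} and \eqref{e:Taylor} now imply
\begin{align*}
F_s(x)&\geq\Phi(1)+\langle H,\Delta\rangle+\avg_i\big[c(sw_i-1)^2-C|sw_i-1||e_i|-Ce_i^2\big]-\Xi\\
&\geq\Phi(1)+\langle H,\Delta\rangle-C\delta-\Xi,
\end{align*}
where the second line follows by completing the square. Comparing with Lemma~\ref{lem:rigid} gives $\langle H,\Delta\rangle\leq C\delta+\Xi$ outside $\mathcal E$. Since $\langle H,\Delta\rangle$ is bounded, $\bE\langle H,\Delta\rangle\lesssim\delta$.

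Finally, $\|H\|_*=4\langle H,\Delta\rangle+\bar S\tr H$ and $|\bar S|\leq1$. By \eqref{e:xi} and Lemma~\ref{lem:var}, $\bE|\tr H|\lesssim d^{-1/2}\leq\delta$.
\end{proof}

For the opposite bound, we use the non-commutative little Grothendieck inequality \cite{Pisier,Haagerup}. It states that if a linear map $L$ from complex $k\times k$ matrices to a Hilbert space satisfies $\|LY\|\leq\|Y\|$, then there are positive semidefinite $\varrho_1,\varrho_2$ of trace one with
\[
\|LY\|^2\leq\tr(\varrho_1Y^*Y)+\tr(\varrho_2YY^*)\qquad\text{for all }Y.
\]

\begin{lemma}\label{lem:Hlower}
$\displaystyle\bE\|H\|_*\gtrsim\Big(\frac nd+\frac{\delta^2n^2}{d^2}+\frac{n^3}{d^4}\Big)^{-1/2}$.
\end{lemma}
\begin{proof}
For a subspace $W\subseteq\bR^k$ with orthogonal projection $\Pi$, put $v_i=\Pi u_i$ and
\[
\mathcal T=\avg_i(v_i\otimes v_i)(v_i\otimes v_i)^T,\qquad
\Gamma=\avg_{i,j}(v_i^Tv_j)^3v_iv_j^T,\qquad
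\Lambda=\avg_{i,j}(v_i^Tv_j)^4.
\]
Both matrices are positive semidefinite, and $\tr\mathcal T^2=\tr\Gamma=\Lambda$. We choose $W$ to control their spectra, and then test $H$ against a matrix supported on $W$.

\emph{Step 1: the spectrum of $\mathcal T$.} The third claim of Lemma~\ref{lem:rigid} extends to complex matrices, by treating the symmetrized real and imaginary parts separately. Apply the Grothendieck inequality to $Y\mapsto(u_i^TYu_i-\avg_ju_j^TYu_j)_i$, and let $\varrho$ be the real part of $(\varrho_1+\varrho_2)/2$. Then
\[
\Var_i(u_i^TYu_i)\lesssim\delta\tr(\varrho Y^2)\qquad\text{for all real symmetric }Y.
\]
Let $W_0$ be spanned by the eigenvectors of $\varrho$ with eigenvalue at most $16/d$. Its codimension is at most $d/16$. Suppose $W\subseteq W_0$. The quadratic form of $\mathcal T$ is $Y\mapsto\avg_i(v_i^TYv_i)^2$. It is always at most $\avg_i\|Yv_i\|^2\leq(4/d)\|Y\|_F^2$. On the hyperplane $\avg_iv_i^TYv_i=0$, the preceding display bounds it by $C(\delta/d)\|Y\|_F^2$. Thus the top eigenvalue of $\mathcal T$ is at most $4/d$, all others are $O(\delta/d)$, and
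\begin{equation}\label{e:T}
\tr\mathcal T^4\lesssim d^{-4}+\delta^2\Lambda/d^2.
\end{equation}

\emph{Step 2: the spectrum of $\Gamma$.} If $W$ has codimension at most $d/8$, then $\avg_i\|v_i\|^2\geq1/2$ by Lemma~\ref{lem:rigid}. The terms with $i=j$ then give $\Lambda\geq n^{-1}\avg_i\|v_i\|^8\geq1/(16n)$.

Note that $\Lambda$ is the sum of the squared entries of the tensor $\avg_iv_i^{\otimes4}$. In an orthonormal basis containing $e\in W$, the entries with first index $e$ contribute $e^T\Gamma e$. So replacing $W$ by $W\cap e^\perp$ decreases $\Lambda$ by at least $e^T\Gamma e$.

Start from $W_0$ and remove a top eigenvector of $\Gamma$ as long as $\|\Gamma\|>512n\Lambda^2/d$. Each removal increases $1/\Lambda$ by more than $512n/d$. After $\lfloor d/16\rfloor\geq d/32$ removals we would have $1/\Lambda>16n$, which is impossible. The process therefore stops earlier, at a subspace $W\subseteq W_0$ with
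\begin{equation}\label{e:Gamma}
\Lambda\geq\frac1{16n},\qquad\tr\Gamma^2\leq\|\Gamma\|\Lambda\lesssim\frac{n\Lambda^3}d.
\end{equation}

\emph{Step 3: a test matrix.} Write $g=(g'+g'')/\sqrt2$ with independent standard Gaussians $g',g''$, and let
\[
X=\avg_j(v_j^Tg')(v_j^Tg'')\,v_jv_j^T.
\]
Gaussian integration by parts in $g'$ and $g''$, together with \eqref{e:xi}, gives
\begin{equation}\label{e:corr}
\bE\langle H,X\rangle=\tfrac12\,\bE[\xi''(Z)]\,\Lambda\gtrsim\Lambda.
\end{equation}
Given $g'$, we can write $X=\sum_ag''_aX_a$ with symmetric $X_a$. Wick's formula and the inequality $\tr(X_aX_bX_aX_b)\leq\tr(X_a^2X_b^2)$ give $\bE[\tr X^4\mid g']\leq3\|\sum_aX_a^2\|_F^2$. Moreover,
\[
\sum_aX_a^2=\avg_{i,j}(v_i^Tg')(v_j^Tg')(v_i^Tv_j)^2v_iv_j^T.
\]
The $(l,l')$ entry of this matrix is $g'^TGg'$, where $G_{ab}=(\mathcal T^2)_{(a,l),(b,l')}$ and $\tr G=\Gamma_{ll'}$. Its second moment is at most $(\tr G)^2+2\|G\|_F^2$. Summing over entries and using \eqref{e:T} and \eqref{e:Gamma}, we get
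\[
\bE\tr X^4\leq3\tr\Gamma^2+6\tr\mathcal T^4\lesssim\Lambda\omega^2,\qquad
\omega^2:=\frac{n\Lambda^2}d+\frac{\delta^2}{d^2}+\frac1{d^4\Lambda}.
\]

\emph{Step 4: truncation.} We use a spectral truncation like that in \cite{HM}. For a constant $C_1$ chosen below, split $X=X^\flat+X^\sharp$, where $X^\flat$ retains the eigenvalues of absolute value at most $C_1\omega$. Then
\[
\bE\|X^\sharp\|_F^2\leq\bE\tr X^4/(C_1\omega)^2\lesssim\Lambda/C_1^2.
\]
The matrix $X^\sharp$ is supported on $W$ and depends only on $(\Pi g',\Pi g'')$. Hence $\bE\langle H,X^\sharp\rangle=\bE\langle H_W,X^\sharp\rangle$, where
\[
H_W=\avg_i\xi_iv_iv_i^T,\qquad\xi_i=\bE[\xi(u_i^Tg)\mid\Pi g].
\]
We have $\bE\xi_i\xi_j=\bE\xi(Z)\xi(Z')$ for jointly Gaussian standard normals $Z,Z'$ with correlation $v_i^Tv_j$. Since $\xi$ is even and centered, its Hermite expansion bounds this by $(v_i^Tv_j)^2\bE\xi(Z)^2$. Thus $\bE\|H_W\|_F^2\lesssim\Lambda$, and the Cauchy--Schwarz inequality gives $|\bE\langle H,X^\sharp\rangle|\lesssim\Lambda/C_1$. For a large absolute constant $C_1$, \eqref{e:corr} now yields
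\[
C_1\omega\,\bE\|H\|_*\geq\bE\langle H,X^\flat\rangle\gtrsim\Lambda.
\]
Substituting $\Lambda\geq1/(16n)$ into $\omega^2/\Lambda^2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Statement~\ref{st:rate}, Theorem~\ref{thm:main}]
Since $n\leq d^{3/2}$, we have $n^3/d^4\leq n/d$. With $y=\delta^2n/d$, Lemmas~\ref{lem:Hupper} and~\ref{lem:Hlower} give $y+y^2\gtrsim1$, and so $y\gtrsim1$. Returning to the original number of nodes,
\[
(\beta_1-m/n)_++d^{-1/2}\gtrsim\sqrt{d/n}.
\]
Because $\sqrt{d/n}\geq d^{-1/4}$, the term $d^{-1/2}$ can be absorbed once $d\geq d_0$. The case $b_1(n,d)=0$ is covered by taking $c\leq\beta_1$.
\end{proof}

\subsection{Completing the Proof}\label{s:rest}
It remains to prove Statement~\ref{st:lower}. Let the $A_i$ be independent, each equal to $\sqrt d$ times the first $r$ rows of a uniformly random orthogonal matrix. The law of $\|A_ix\|$ is the same for every unit vector $x$. Let $p_d$ be its density, and put $\Phi_d(\sigma)=\bE f(\sigma\|A_ix\|)$. Polar decomposition of a Gaussian vector in $\bR^d$ gives
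\[
\Phi(1)=\bE\,\Phi_d(\chi_d/\sqrt d).
\]
As $d\to\infty$, the density $p_d(y)\propto y^{r-1}(1-y^2/d)^{(d-r-2)/2}$ converges locally uniformly to that of $\chi_r$, and the convex functions $\Phi_d$ converge to $\Phi$. Hence the minimizer $\sigma_d$ of $\Phi_d$ tends to $1$, and $\Phi_d''(\sigma)=2t\sigma^{-3}p_d(t/\sigma)\geq c$ on $[1/2,2]$ for large $d$. The density of $\chi_d$ is at most $1$. So, with probability at least $1/3$, $\chi_d/\sqrt d$ lies in $[1/2,2]$ and differs from $\sigma_d$ by at least $1/(4\sqrt d)$. It follows that
\[
\Phi_d(\sigma_d)\leq\Phi(1)-c/d.
\]

The map $\phi(z)=f(\sigma_d\|z\|)$ has Lipschitz constant $L\lesssim1$. The vector contraction inequality \cite{Maurer} states that
\[
\bE\sup_{\|x\|=1}\sum_i\varepsilon_i\phi(A_ix)\leq\sqrt2L\,\bE\sup_{\|x\|=1}\sum_i\eta_i^TA_ix,
\]
where the $\varepsilon_i$ and the coordinates of the $\eta_i\in\{\pm1\}^r$ are independent uniform signs. The last expectation equals $\bE\|\sum_iA_i^T\eta_i\|\leq\sqrt{nrd}$. By symmetrization, some realization of the design satisfies
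\[
\sup_{\|x\|=1}\avg_if(\sigma_d\|A_ix\|)\leq1-2\beta_r-c/d+C\sqrt{d/n}.
\]
Let $m\geq1$ be any integer for which $1-2m/n$ exceeds the right-hand side. Take $\rho_i=\|\cdot\|$ and let $K$ be the set of adversarial nodes. By the triangle inequality, the objective at $\mu+x$ exceeds that at $\mu$ by at least $\sum_{i\notin K}\|A_ix\|-\sum_{i\in K}\|A_ix\|$. Lemma~\ref{lem:flat} shows that this is positive for all $x\neq0$. Thus $\mu$ is the unique minimizer and, by convexity, the only stationary point. Rounding $m$ costs at most $1/n\leq\sqrt{d/n}$, which proves Statement~\ref{st:lower}.\hfill$\square$

\section{Discussion and Future Directions}
We showed that, in high dimensions, no choice of measurements, weights, or convex or radial losses improves on the threshold of $\ell_1$ regression with a Gaussian design. No such choice improves on the order of its sample complexity either. We close with one consequence and two limits of these results.

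\textbf{Communication and robustness:} The central limit theorem gives $1-2\beta_r=\min_s\bE|s\chi_r-1|\sim(\pi r)^{-1/2}$. Thus, as $d\to\infty$ and then $\epsilon\to0$, tolerating a fraction $1/2-\epsilon$ requires $(1+o(1))/(4\pi\epsilon^2)$ numbers from each node, and this many suffice.

\textbf{Finer asymptotics:} Statement~\ref{st:rate} is proved only for $r=1$ and $n\leq d^{3/2}$, a range that includes every fixed ratio $n/d$. The restriction on $n$ comes from the top eigenvalue in \eqref{e:T}. We leave open the extension to vector responses and the best constants in the terms $1/d$ and $\sqrt{d/n}$.

\textbf{Other estimators:} For non-convex losses, Theorem~\ref{thm:main} produces distant stationary points and makes no claim about global minimizers. It also does not cover methods that choose their weights or measurements after seeing the reports. Any guarantee beyond $\beta_r$ in high dimensions must rely on features of this kind, since stationarity for a fixed objective of our form cannot provide it.

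\end{document}
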